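\documentclass[final]{siamltex}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{algorithm}
\usepackage{mathptmx}

\title{Differential Lyapunov equations and the worst-case error of model reduction for time-varying systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\newtheorem{Remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\rk}{\operatorname{rank}}
\newcommand{\tr}{\operatorname{tr}}

\begin{document}
\maketitle

\begin{abstract}
The Hankel singular values $\sigma_1(t)\ge\dots\ge\sigma_n(t)$ of a linear time-varying system are obtained from two differential Lyapunov matrix equations. We determine, up to an absolute constant, the accuracy that bounds on these values guarantee for a reduced model. For piecewise continuous coefficients on a finite interval, the best induced $L^2$ error of a time-varying model with $r$ states is at most
$$1900\,\sup_t\,\min_{0\le k\le r}\frac{\sigma_{k+1}(t)+\dots+\sigma_n(t)}{r+1-k}.$$
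No monotonicity or gap is assumed, and the constant depends neither on the horizon nor on any dimension. The bound can be smaller than the sum of the discarded values by a factor of order $r$. Conversely, for every nonincreasing sequence, some system with Hankel singular values below that sequence has an error of at least half the corresponding minimum. In particular, for $\alpha>1$, a decay $i^{-\alpha}$ of the Hankel singular values, uniform in time, is equivalent to a decay $r^{-\alpha}$ of the best error. The reduced model is not the balanced truncation.
\end{abstract}

\pagestyle{myheadings}
\thispagestyle{plain}
\markboth{}{Worst-case error of time-varying model reduction}

\section{Introduction}
This paper is concerned with the differential Lyapunov matrix equations
\begin{equation}\label{dle}
\left\{
\begin{array}{rcll}
\dot P(t)&=&A(t)P(t)+P(t)A(t)^T+B(t)B(t)^T,& P(t_0)=0,\\
-\dot Q(t)&=&A(t)^TQ(t)+Q(t)A(t)+C(t)^TC(t),& Q(T_f)=0,
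\end{array}
\right.
\end{equation}
where $A(t)\in\R^{n\times n}$, $B(t)\in\R^{n\times p}$ and $C(t)\in\R^{q\times n}$ are bounded and piecewise continuous on a finite interval $[t_0,T_f]$. Their solutions are the Gramians of the linear time-varying (LTV) system
\begin{equation}\label{ltv}
\dot x(t)=A(t)x(t)+B(t)u(t),\qquad y(t)=C(t)x(t),\qquad x(t_0)=0,
\end{equation}
and the numbers $\sigma_i(t)=\lambda_i(P(t)Q(t))^{1/2}$, in nonincreasing order, are its Hankel singular values. Hached and Jbilou \cite{hj} develop low rank solvers for differential Lyapunov equations, and their application is to replace \eqref{ltv} by a small system with nearly the same output. We ask how accurate a system with $r$ states can be, given the $\sigma_i(t)$.

We start from some classical facts; see \cite{sr,ssv}. Let $\Phi$ be the transition matrix of $A$. The input-output operator of \eqref{ltv} is
\begin{equation}\label{kernel}
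(Gu)(t)=\int_{t_0}^t c(t)b(s)u(s)\,ds,\qquad c(t)=C(t)\Phi(t,t_0),\quad b(s)=\Phi(t_0,s)B(s).
\end{equation}
The Hankel operator $H_t(G):L^2(t_0,t)\to L^2(t,T_f)$ is the part of $G$ that maps past inputs to future outputs. Its singular values are the $\sigma_i(t)$. Lists of singular values are always continued by zeros. Let
$$d_r(G)=\inf\|G-G_r\|,$$
where the norm is the one induced by $L^2$, and $G_r$ runs over all systems of the form \eqref{ltv} with $r$ states. Since $H_t(G_r)$ has rank at most $r$, we have
\begin{equation}\label{trivial}
d_r(G)\ge\sup_t\sigma_{r+1}(t).
\end{equation}

For stable time-invariant systems on an infinite horizon, balanced truncation has an error of at most $2(\sigma_{r+1}+\dots+\sigma_n)$ \cite{enns,glover}, with equality for a large class of systems \cite{rdeg}. The time-varying versions of this bound require more. In discrete time, Lall and Beck \cite{lb} sum the distinct truncated values over all time steps; see also \cite{af}. Sandberg and Rantzer \cite{sr} recover the classical form when the truncated values are monotone in time, and otherwise lose a factor at each oscillation. Both bounds can grow without limit with the horizon. Dewilde and van der Veen \cite{dv} solve the discrete-time problem in the Hankel norm, which is weaker than the induced norm. For $r=0$, the estimate $\|G\|\le2\sup_t\sum_i\sigma_i(t)$ was recently obtained by Chen \cite[Proposition 5.2]{chen}, in the form of a Hardy inequality with matrix weights.

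For a sequence $\sigma_1\ge\dots\ge\sigma_n\ge0$, define
\begin{equation}\label{Gamma}
\Gamma_r(\sigma)=\min_{0\le k\le r}\ \frac{1}{r+1-k}\sum_{i>k}\sigma_i .
\end{equation}
Our main result (Theorem \ref{main}) is that every system \eqref{ltv} satisfies
\begin{equation}\label{upper}
d_r(G)\le1900\,\sup_t\Gamma_r(\sigma(t)).
\end{equation}
The choice $k=r$ gives a bound by the sum of the discarded values, however they oscillate or cross. That sum is not the right order of magnitude, though: for $\sigma_i=i^{-\alpha}$, with $\alpha>1$ and $n$ large, it is of order $r^{1-\alpha}$, whereas $\Gamma_r(\sigma)$ is of order $r^{-\alpha}$. We also prove that nothing smaller than $\Gamma_r$ is possible (Theorem \ref{lower}). Thus, for \emph{every} sequence $\sigma$ and every $r$,
\begin{equation}\label{law}
\tfrac12\,\Gamma_r(\sigma)\ \le\ \sup\bigl\{d_r(G):\ \sigma_i(t)\le\sigma_i\mbox{ for all $i$ and $t$}\bigr\}\ \le\ 1900\,\Gamma_r(\sigma),
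\end{equation}
where the supremum runs over all systems \eqref{ltv} and all finite horizons.

The closest precedent for the gain of a factor $r$ is Pekarskii's theorem \cite{pek}: a scalar function on the unit disk whose derivative lies in $H^1$ has uniform rational approximations of degree $r$ with error $O(1/r)$. This applies to scalar time-invariant systems with a nuclear Hankel operator \cite{peller}. An LTV system has no transfer function, and our proof works with block triangular matrices instead.

The plan is the following. Section 2 removes the large Hankel singular values of a block matrix. Section 3, the main part of the work, compresses the small ones and proves the matrix form of \eqref{upper}. Section 4 applies it to LTV systems and to low rank solutions of \eqref{dle}. Section 5 gives the examples that prove the lower bound in \eqref{law}.

\section{The first step: removing the large singular values}
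In this section and the next, $M=(M_{ij})_{i,j=1}^N$ is a real block matrix with $N\ge2$. The blocks may be rectangular, and block rows or columns may be empty. We call $M$ \emph{causal} if $M_{ij}=0$ for $i<j$. The \emph{cut} $k$, for $1\le k<N$, lies between the indices $k$ and $k+1$, and we set
$$H_k(M)=(M_{ij})_{i>k,\,j\le k},\qquad U_k(M)=(M_{ij})_{i\le k,\,j>k}.$$
A causal matrix is a discrete-time LTV system, and $\rk H_k(M)$ is the number of states it needs at the cut $k$ \cite{dv}. We write $\|\cdot\|$ for the spectral norm, $\|\cdot\|_*$ for the nuclear norm, $|\cdot|$ for the Euclidean norm and $\preceq$ for the semidefinite order.

The rank statement in the next lemma is the time-varying Hankel norm approximation theorem of \cite{dv}, which reduces to Arveson's distance formula \cite{arveson} when all $n_k$ vanish. The last statement is the analogue of an estimate of Glover \cite{glover}. We give a proof by the indefinite inner product method of Ball and Helton \cite{bh}.

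\begin{lemma}\label{aak}
Let $M$ be any block matrix, let $\gamma>0$, and let $n_k$ be the number of singular values of $H_k(M)$ greater than $\gamma$. There is a block matrix $K$ such that, for all $k$ and all $j\ge1$,
$$\|K\|\le\gamma,\qquad \rk H_k(M-K)\le n_k,\qquad \sigma_j(U_k(K))\le\sigma_{n_k+j}(H_k(M)).$$
\end{lemma}
\begin{proof}
By scaling, let $\gamma=1$. We may assume that $1$ is not a singular value of any $H_k(M)$. Otherwise we use thresholds decreasing to $1$, which leaves the $n_k$ unchanged, and take a limit point of the matrices $K$.

Let $\mathcal W$ be the space of pairs $(u,y)$, with $u$ in the domain of $M$ and $y$ in its target space, endowed with the indefinite form $|u|^2-|y|^2$. For a given $k$, the subscripts $-$ and $+$ denote the components with indices $\le k$ and $>k$, the numbers $p_\pm$ are the dimensions of $u_\pm$, and $H=H_k(M)$. The subspaces
$$\mathcal W_k=\{(u,y):\ u_+=0,\ (y-Mu)_+=0\},\qquad 0\le k\le N,$$
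increase from $\{0\}$ to $\mathcal W$. On $\mathcal W_k$ the form equals $|u_-|^2-|Hu_-|^2-|y_-|^2$, so it is nondegenerate with $p_--n_k$ positive squares. The orthogonal complement for the form is
$$\mathcal W_k^\perp=\{(u,y):\ y_-=0,\ u_-=H^Ty_+\}.$$
Hence $\mathcal W$ is the orthogonal direct sum of the nondegenerate spaces $\mathcal W_k\cap\mathcal W_{k-1}^\perp$. Choose a maximal positive definite subspace in each of them. The sum of these subspaces is positive definite and has dimension $p_-+p_+$, so it is the graph of a matrix $K$ with $\|K\|\le1$. For each $k$, this graph is the sum of a subspace $\mathcal G'\subset\mathcal W_k$ of dimension $p_--n_k$ and a subspace $\mathcal G''\subset\mathcal W_k^\perp$ of dimension $p_++n_k$.

On $\mathcal G'$, the vector $u_-$ determines the pair, and $H_k(M-K)u_-=0$. This proves the rank bound.

Now let $s=\sigma_{n_k+j}(H)<1$. By imposing at most $n_k+j-1$ linear conditions on $y_+$, we find a subspace of $\mathcal G''$, of dimension at least $p_+-j+1$, on which
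$$|u_-|=|H^Ty_+|\le s|y|\le s|u|.$$
On this subspace $u_+$ determines the pair. Take a nonzero pair in it, and let $z=U_k(K)u_+$. Since $(Ku)_-=0$, for every real $\theta$ the image of $(-\theta u_-,(1-\theta)u_+)$ under $K$ has $z$ as its component with indices $\le k$. With $\theta=|u_+|^2/|u|^2$, we obtain
$$|z|^2\le\theta^2|u_-|^2+(1-\theta)^2|u_+|^2=\frac{|u_-|^2|u_+|^2}{|u|^2}\le s^2|u_+|^2.$$
The Courant--Fischer theorem gives $\sigma_j(U_k(K))\le s$.
\end{proof}

\medskip
If $M$ is causal, then $M-K$ is close to $M$ and has the ranks we want, but it is not causal. The singular values of its upper blocks are bounded by the small Hankel singular values of $M$. Discarding the upper part could cost their whole sum, so we approximate it instead.

\section{The second step: compressing the small singular values}
We show that an error $e$ can be reached with ranks proportional to $\|H_k\|_*/e$, at all cuts at once. We first write the matrix as a sum of localized pieces. We then arrange these pieces on two trees, and compress them by two sweeps through each tree.

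\subsection{A decomposition into localized pieces}
An \emph{interval} is a set $J$ of at least two consecutive indices. It \emph{crosses} the cut $k$ if $k,k+1\in J$. The next lemma plays the role of the atomic decomposition of nuclear Hankel operators \cite{peller}.

\begin{lemma}\label{atoms}
Let $F$ be strictly block lower triangular. Then $F=\sum_JF_J$, where $J$ runs over the intervals, $F_J$ is supported in $J\times J$, and
\begin{equation}\label{depth}
D_k:=\sum_{J\ {\rm crosses}\ k}\|F_J\|_*\ \le\ 5.8\,\|H_k(F)\|_*\qquad\mbox{for every }k.
\end{equation}
\end{lemma}
\begin{proof}
Put $\nu_k=\|H_k(F)\|_*$. Let $\mathcal D\subset\R_+^{N-1}$ be the set of vectors that dominate, entry by entry, the vector $D=(D_k)$ of some decomposition. This set is nonempty and convex. It is closed, because a bound on $D$ bounds every $F_J$. Suppose that $5.8\,\nu\notin\mathcal D$. By separation, there is a vector $\mu$, necessarily nonnegative, such that
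\begin{equation}\label{sep}
5.8\,\mu^T\nu<\inf_{d\in\mathcal D}\mu^Td .
\end{equation}
After a small increase of $\mu$, we may assume that all $\mu_k>0$. Place the indices on the real line at the points $x_1=0$, $x_{k+1}=x_k+\mu_k$.

For $\tau\in\R$ and $\rho>0$, let $F(\tau,\rho)$ be obtained from $F$ by keeping only the blocks $F_{ij}$ with
$$\rho<x_i-\tau\le4\rho,\qquad \rho<\tau-x_j\le4\rho .$$
It is supported in $J\times J$ for $J=J(\tau,\rho)=\{i:|x_i-\tau|\le4\rho\}$, and it vanishes if this set has fewer than two elements. For a fixed block $i>j$, integrate first in $\rho$ and substitute $\tau=x_j+a(x_i-x_j)$. The result does not depend on $i$ and $j$:
$$\int_\R\int_0^\infty F(\tau,\rho)\,\frac{d\rho}{\rho^2}\,d\tau=\kappa F,\qquad
\kappa=2\int_{1/5}^{1/2}\Bigl(\frac4{1-a}-\frac1a\Bigr)da=8\ln\frac85-2\ln\frac52>1.92 .$$
Let $F_J$ be $\kappa^{-1}$ times the part of this integral where $J(\tau,\rho)=J$.

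We have $F(\tau,\rho)=0$ for $\tau\notin(x_1,x_N)$. For $x_k<\tau<x_{k+1}$, the matrices $F(\tau,4^m\rho)$, $m\in\mathbb Z$, are submatrices of $H_k(F)$ with pairwise disjoint rows and pairwise disjoint columns. Their nuclear norms therefore add up to at most $\nu_k$. Integration over $1\le\rho\le4$ gives $\int_0^\infty\|F(\tau,\rho)\|_*\,d\rho/\rho\le\nu_k\ln4$. Hence
\begin{align*}
\mu^TD=\sum_J(x_{\max J}-x_{\min J})\|F_J\|_*
&\le\frac8\kappa\int_\R\int_0^\infty\|F(\tau,\rho)\|_*\,\frac{d\rho}\rho\,d\tau\\
&\le\frac{8\ln4}{\kappa}\,\mu^T\nu\le5.8\,\mu^T\nu,
\end{align*}
which contradicts \eqref{sep}.
\end{proof}

\subsection{Arranging the pieces on two trees}
A set $S$ of cuts divides the indices into consecutive groups, called \emph{cells}. A matrix is \emph{$S$-diagonal} if it is block diagonal with respect to these cells. An increasing sequence $S_1\subset\dots\subset S_L$ defines a tree of finer and finer cells. If $X_\ell$ is $S_\ell$-diagonal and $k\notin S_\ell$, then $X_\ell[k]$ denotes its diagonal block on the cell of $S_\ell$ that contains $k$ and $k+1$.

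The use of two trees is suggested by the shifted dyadic grids of harmonic analysis \cite{mei}. Here the trees are adapted to the pieces, in order to retain \eqref{depth} at every cut.

\begin{lemma}\label{trees}
Let $F=\sum_JF_J$ and $D_k$ be as in Lemma \ref{atoms}, and let $\eta>0$. For $c=1,2$, there are sets of cuts $S_1^c\subset\dots\subset S_L^c$ and $S^c_\ell$-diagonal matrices $F_\ell^c$ such that $\|F_\ell^c\|\le4\eta$,
$$F=\sum_{c=1}^2\sum_{\ell=1}^LF_\ell^c,\qquad\mbox{and}\qquad
\sum_{c=1}^2\ \sum_{\ell:\,k\notin S_\ell^c}\|F_\ell^c[k]\|_*\le6D_k\quad\mbox{for every }k.$$
\end{lemma}
\begin{proof}
The singular value decomposition writes each $F_J$ as a sum of \emph{atoms} $w\,vu^T$, with weights $w>0$ and unit vectors $u,v$ supported in $J$. We say that such an atom crosses the cuts that $J$ crosses. The atoms crossing $k$ have total weight $D_k$.

We use up the weights in stages $\ell=1,2,\dots$ At a given stage, an atom is \emph{live} if its remaining weight is positive, and a cut is \emph{covered} if a live atom crosses it. Some covered cuts carry a \emph{mark} of color $1$ or $2$. We start with no marks and maintain two properties:
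\begin{itemize}
\item[(a)] no live atom crosses two marks;
\item[(b)] along any sequence of consecutive covered cuts, the marks alternate in color.
\end{itemize}
A \emph{gap} is a maximal set of consecutive covered cuts without a mark. A covered cut is \emph{free} if no live atom that crosses it crosses a mark. Stage $\ell$ has three parts.

\emph{Marking.} Delete the marks on cuts that are no longer covered; (a) and (b) remain true. Then, as long as some gap contains two free cuts that are not crossed by a common live atom, mark both of them. This preserves (a). The two new marks are adjacent in the list of marks, so they can be colored in a way that preserves (b). When this process stops, let $S_\ell^c$ consist of the uncovered cuts and the marks of color $c$. These sets increase with $\ell$.

\emph{Selection.} In each gap that has free cuts, some live atom now crosses the first and the last free cut, hence all of them. Select one such atom and give it color $1$; it crosses no mark. For each mark, select among the live atoms crossing it one that reaches farthest to the left and one that reaches farthest to the right (they may coincide). Give them the color opposite to that of the mark.

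Every covered cut, free or not, is then crossed by a selected atom. By (a), each selected atom receives a single color $c$ and crosses no cut of $S_\ell^c$, so it is supported in one cell of $S_\ell^c$. By (b), the cuts inside such a cell include at most one mark and meet at most two gaps. Therefore a cell of $S_\ell^1$ contains at most four selected atoms of color $1$, and a cell of $S_\ell^2$ contains at most two of color $2$.

\emph{Removal.} Let $\delta_\ell$ be the minimum of $\eta$ and the remaining weights of the selected atoms. Subtract $\delta_\ell$ from each of these weights, and let $F_\ell^c=\delta_\ell\sum vu^T$, summed over the selected atoms of color $c$.

Each stage either exhausts an atom or lowers the total weight by at least $\eta$. So the process ends, and the $F_\ell^c$ add up to $F$. The diagonal blocks of $F_\ell^1$ and $F_\ell^2$ have nuclear norms at most $4\delta_\ell$ and $2\delta_\ell$, respectively. Finally, $k\notin S_\ell^c$ only if $k$ is covered at stage $\ell$, and at each such stage the weight crossing $k$ drops by at least $\delta_\ell$. The $\delta_\ell$ of these stages thus add up to at most $D_k$.
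\end{proof}

\subsection{Compression on a tree by two sweeps}
We now compress positive semidefinite pieces on one tree. A sweep from the coarse cells to the fine ones decides how much rank each cell may use. A sweep in the opposite direction computes the approximation. The first sweep uses a barrier potential in the spirit of \cite{bss}, and pays for rank with trace, as is done in \cite{liberty}.

\begin{lemma}\label{sweeps}
Let $S_1\subset\dots\subset S_L$ be sets of cuts and let $e>0$. Let $T_\ell\succeq0$ be $S_\ell$-diagonal with $\|T_\ell\|\le e/100$. There is a symmetric matrix $Z$ such that
$$0\preceq\sum_{\ell=1}^LT_\ell-Z\preceq eI,\qquad
\rk H_k(Z)\le\frac{4.1}{e}\sum_{\ell:\,k\notin S_\ell}\tr T_\ell[k]\quad\mbox{for every }k.$$
\end{lemma}
\begin{proof}
By scaling, let $e=1$. Put $S_0=\emptyset$, $R_0=0$ and $Y_0=I$.

\emph{First sweep.} Suppose that $R_{\ell-1}\succeq0$ is $S_{\ell-1}$-diagonal and $Y_{\ell-1}=(I+R_{\ell-1})^{-1}$. Write $R_{\ell-1}=\sum zz^T$, with each $z$ supported in one cell of $S_{\ell-1}$. Let $\Pi_z$ be the orthogonal projector onto the span of the restrictions of $z$ to the cells of $S_\ell$, and set
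$$R'_\ell=\sum|z|^2\,\Pi_z .$$
The projector $\Pi_z$ is $S_\ell$-diagonal, fixes $z$, has trace at most one on each cell of $S_\ell$, and vanishes outside the cell of $S_{\ell-1}$ that supports $z$. Therefore
\begin{equation}\label{push}
R'_\ell\succeq R_{\ell-1},\qquad \tr R'_\ell[k]\le\tr R_{\ell-1}[k]\quad(k\notin S_\ell).
\end{equation}
Let $R''_\ell$ be obtained from $R'_\ell$ by replacing all eigenvalues greater than $1$ by $0$, and let $m_{\ell,k}$ be the number of such eigenvalues in $R'_\ell[k]$. Define the $S_\ell$-diagonal matrices
$$Y'_\ell=(I+R'_\ell)^{-1},\qquad Y''_\ell=(I+R''_\ell)^{-1},\qquad Y_\ell=Y''_\ell-T_\ell,\qquad R_\ell=Y_\ell^{-1}-I .$$
We have $\frac12I\preceq Y''_\ell\preceq I$, so $0.49\,I\preceq Y_\ell\preceq I$ and $R_\ell\succeq0$. Moreover,
\begin{equation}\label{barrier}
Y'_\ell\preceq Y_{\ell-1},\qquad \rk\bigl(Y''_\ell[k]-Y'_\ell[k]\bigr)=m_{\ell,k}.
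\end{equation}
The identity $R_\ell-R''_\ell=Y_\ell^{-1}T_\ell\,(Y''_\ell)^{-1}$, the inequality $2/0.49<4.1$ and \eqref{push} give
$$\tr R_\ell[k]\le\tr R''_\ell[k]+4.1\tr T_\ell[k]\le\tr R_{\ell-1}[k]-m_{\ell,k}+4.1\tr T_\ell[k].$$
The levels $\ell$ with $k\notin S_\ell$ form an initial segment. Summing over them, we get
\begin{equation}\label{count}
\sum_{\ell:\,k\notin S_\ell}m_{\ell,k}\le4.1\sum_{\ell:\,k\notin S_\ell}\tr T_\ell[k].
\end{equation}

\emph{Second sweep.} Start with $X_L=0$. Suppose that $X_\ell$ is $S_\ell$-diagonal and $0\preceq X_\ell\preceq Y_\ell$. Then $0\preceq X_\ell+T_\ell\preceq Y''_\ell$. Set
$$W_\ell=(Y'_\ell)^{-1/2}(X_\ell+T_\ell)(Y'_\ell)^{-1/2}.$$
By \eqref{barrier}, $W_\ell[k]$ is bounded above by the identity plus a matrix of rank $m_{\ell,k}$, so it has at most $m_{\ell,k}$ eigenvalues greater than $1$. Split $W_\ell$ into its spectral parts for $[0,1]$ and $(1,\infty)$, and multiply each part on both sides by $(Y'_\ell)^{1/2}$. This gives $S_\ell$-diagonal matrices $X_{\ell-1}$ and $Z_\ell$ with
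$$X_\ell+T_\ell=X_{\ell-1}+Z_\ell,\qquad 0\preceq X_{\ell-1}\preceq Y'_\ell\preceq Y_{\ell-1},\qquad\rk Z_\ell[k]\le m_{\ell,k}.$$
As $X_{\ell-1}$ is also $S_{\ell-1}$-diagonal, the induction continues.

With $Z=\sum_\ell Z_\ell$, we have $\sum_\ell T_\ell-Z=X_0$ and $0\preceq X_0\preceq I$. The block $H_k(Z_\ell)$ vanishes if $k\in S_\ell$, and has rank at most $m_{\ell,k}$ otherwise. The rank bound follows from \eqref{count}.
\end{proof}

\subsection{The approximation theorem for block matrices}
The three lemmas combine into a matrix counterpart of Pekarskii's inequality.

\begin{theorem}\label{jackson}
Let $F$ be strictly block lower triangular and let $e>0$. There is a block matrix $\widehat F$ such that $\|F-\widehat F\|\le e$ and
$$\max\bigl\{\rk H_k(\widehat F),\ \rk U_k(\widehat F)\bigr\}\le\frac{288}{e}\,\|H_k(F)\|_*\qquad\mbox{for every }k.$$
\end{theorem}
\begin{proof}
Apply Lemmas \ref{atoms} and \ref{trees} with $\eta=e/800$. For $V=F_\ell^c$, set
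\begin{equation}\label{dilation}
T_\ell^c=\begin{pmatrix}(VV^T)^{1/2}&V\\ V^T&(V^TV)^{1/2}\end{pmatrix}\succeq0 .
\end{equation}
We view $T_\ell^c$ as an $N\times N$ block matrix by grouping the row and column coordinates of $V$ that have the same index. It is then $S_\ell^c$-diagonal, with $\|T_\ell^c\|\le8\eta=e/100$ and $\tr T_\ell^c[k]=2\|F_\ell^c[k]\|_*$. Lemma \ref{sweeps} gives matrices $Z^1$ and $Z^2$. Let $\widehat F$ be the corner of $Z^1+Z^2$ that has the position of $V$ in \eqref{dilation}.

If $0\preceq X\preceq eI$, then $\|X-\frac e2I\|\le\frac e2$, so this corner of $X$ has norm at most $e/2$. Adding the two colors gives $\|F-\widehat F\|\le e$. Both $H_k(\widehat F)$ and $U_k(\widehat F)^T$ are submatrices of $H_k(Z^1+Z^2)$, whose rank is at most $4.1\cdot2\cdot6\,D_k/e$. By \eqref{depth}, this is at most $288\|H_k(F)\|_*/e$.
\end{proof}

\medskip
We can now state the discrete-time form of the main result. Each singular value above the threshold $\gamma$ costs one state. The values below it share states, at the rate of one state for each amount $\gamma$ of their sum.

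\begin{theorem}\label{matrix}
For every causal matrix $M$ and every $\gamma>0$, there is a causal matrix $\widehat M$ such that $\|M-\widehat M\|\le1154\,\gamma$ and
\begin{equation}\label{effdim}
\rk H_k(\widehat M)\le\sum_{i\ge1}\min\Bigl\{1,\frac{\sigma_i(H_k(M))}{\gamma}\Bigr\}\qquad\mbox{for every }k.
\end{equation}
\end{theorem}
\begin{proof}
Take $K$ and $n_k$ from Lemma \ref{aak}, and let $\nu_k=\sum_{i>n_k}\sigma_i(H_k(M))$. The right-hand side of \eqref{effdim} is $n_k+\nu_k/\gamma$. Let $F$ be the strictly block upper triangular part of $K$. Then $M-K+F$ is causal, $\|U_k(F)\|\le\gamma$ and $\|U_k(F)\|_*\le\nu_k$.

Apply Theorem \ref{jackson} to $F^T$ with $e=576\gamma$, and transpose the result. We get $\widehat F$ with $\|F-\widehat F\|\le e$, such that $H_k(\widehat F)$ and $U_k(\widehat F)$ have ranks at most $\nu_k/(2\gamma)$.

Since $\|U_k(\widehat F)\|\le\gamma+e$, we may apply Lemma \ref{aak} to $\widehat F^T$ with the threshold $\gamma+e$, above which there is no singular value. After transposition, we get a matrix $K'$ with
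$$\|K'\|\le\gamma+e,\qquad U_k(\widehat F-K')=0,\qquad\rk H_k(K')\le\rk U_k(\widehat F).$$
Hence the matrix
\begin{equation}\label{Mhat}
\widehat M=(M-K+F)-(\widehat F-K')
\end{equation}
is causal. The block $H_k(\widehat M)=H_k(M-K)-H_k(\widehat F)+H_k(K')$ has rank at most $n_k+\nu_k/\gamma$. The error $M-\widehat M=K-(F-\widehat F)-K'$ has norm at most $2\gamma+2e=1154\gamma$.
\end{proof}

\medskip
\begin{Remark}
Theorem \ref{matrix} can be applied to both triangular parts of an arbitrary matrix. It gives a quasiseparable approximation with error at most $2308\gamma$ and with ranks bounded as in \eqref{effdim}. In \cite[Theorem 2.16]{mpr}, the rank is smaller, since only the singular values above $\gamma$ are counted, but the error bound for an $N\times N$ matrix is $2\sqrt N\gamma$.
\end{Remark}

\medskip
Algorithm \ref{algo} collects the construction. It uses dense factorizations and one convex feasibility problem. We make no claim about its efficiency on large problems.

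\begin{algorithm}[h!]
\caption{Reduction of a causal block matrix}\label{algo}
\begin{itemize}
\item Input: a causal matrix $M$ and a threshold $\gamma>0$. Set $e=576\gamma$.
\item Compute $K$ by Lemma \ref{aak}, and let $F$ be its strictly upper part.
\item Solve the convex constraints \eqref{depth} for $F^T$, and distribute the pieces on two trees by Lemma \ref{trees}, with $\eta=e/800$.
\item On each tree, form the matrices \eqref{dilation} and run the two sweeps of Lemma \ref{sweeps}. Read off $\widehat F^T$ from $Z^1+Z^2$.
\item Compute $K'$ by Lemma \ref{aak}, and return the matrix $\widehat M$ of \eqref{Mhat}.
\end{itemize}
\end{algorithm}

\section{Application: reduced models for linear time-varying systems}
We return to the system \eqref{ltv}. In the discretization below, inputs and outputs receive separate indices. This is what allows the reduced model to have $r$ states and no direct feedthrough term.

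\begin{theorem}\label{main}
Let $A$, $B$ and $C$ be bounded and piecewise continuous on the finite interval $[t_0,T_f]$. Then, for every $r\ge0$,
$$d_r(G)\le1900\,\sup_{t_0\le t\le T_f}\ \min_{0\le k\le r}\ \frac{1}{r+1-k}\sum_{i>k}\sigma_i(t).$$
\end{theorem}
\begin{proof}
Fix $\gamma>\sup_t\Gamma_r(\sigma(t))$. Divide $[t_0,T_f]$ into intervals $J_1,\dots,J_N$ of length $h$, with right endpoints $t_k$. Let $b_j$ and $c_j$ be the means on $J_j$ of the functions in \eqref{kernel}, and let $G_h$ be the operator \eqref{kernel} formed with these step functions. The means are uniformly bounded, and $\|G-G_h\|\to0$ as $h\to0$ because the kernels converge in $L^2$.

\emph{Reduction of the discrete system.} Define a block matrix $M$ with $2N$ indices. The index $2j-1$ carries $p$ columns and no rows, and the index $2i$ carries $q$ rows and no columns. We write $M^{ij}$ for $M_{2i,2j-1}$, and set $M^{ij}=h\,c_ib_j$ for $i\ge j$ and $M^{ij}=0$ otherwise. This matrix is causal.

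The block $H_{2k}(M)$ has the same singular values as $H_{t_k}(G_h)$. The block $H_{2k-1}(M)=(M^{ij})_{i\ge k\ge j}$ has one more block row, of norm $O(\sqrt h)$. (For $k=N$ it consists of this row alone.) All these blocks have rank at most $n$. So, for small $h$, the singular values $s=(s_i)$ of each of them satisfy $\Gamma_r(s)<\gamma$. If $m$ is the minimizing index in \eqref{Gamma}, then
$$\sum_i\min\{1,s_i/\gamma\}\le m+\frac1\gamma\sum_{i>m}s_i<r+1 .$$
Theorem \ref{matrix} thus gives a causal $\widehat M$ with $\|M-\widehat M\|\le1154\gamma$ and with rank at most $r$ at every cut.

\emph{Realization.} Take full rank factorizations $H_{2k-1}(\widehat M)=\mathcal O_k\mathcal R_k$. Let $\widehat C_k$ be the first block row of $\mathcal O_k$, let $\mathcal O'_k$ consist of the other block rows, and let $\widehat B_k$ be the last block column of $\mathcal R_k$. The columns of $\mathcal O'_k\mathcal R_k$ are columns of $H_{2k+1}(\widehat M)$, and $\mathcal R_k$ has a right inverse. Hence $\mathcal O'_k=\mathcal O_{k+1}\widehat A_k$ for some $\widehat A_k$, and
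$$\widehat M^{ij}=\widehat C_i\widehat A_{i-1}\cdots\widehat A_j\widehat B_j\qquad(i\ge j).$$
Pad these factors with zeros so that each $\widehat A_k$ is $r\times r$, and perturb the $\widehat A_k$ slightly to make them invertible. The new matrix $\widehat M$ satisfies $\|E\|\le1155\gamma$, where $E=M-\widehat M$. With $\Psi_k=\widehat A_{k-1}\cdots\widehat A_1$, define a system $G_r$ with $r$ states by
$$A_r(t)=0,\qquad B_r(t)=\Psi_k^{-1}\widehat B_k,\qquad C_r(t)=h^{-1}\widehat C_k\Psi_k\qquad(t\in J_k).$$

\emph{The error.} On $J_i\times J_j$, the kernel of $G_h-G_r$ is $E^{ij}/h$, restricted to $s<t$. Without this restriction, the operator would have norm $\|E\|$. The restriction only removes a triangle from each square $J_i\times J_i$. The Volterra integration operator on $L^2(0,1)$ has norm $2/\pi$, so the removed part has norm $\frac2\pi\max_i\|E^{ii}\|$. Therefore
$$\|G_h-G_r\|\le(1+2/\pi)\,1155\,\gamma\le1900\,\gamma .$$
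We let $h\to0$, and then let $\gamma$ decrease to $\sup_t\Gamma_r(\sigma(t))$.
\end{proof}

\medskip
The first consequence is that, for the usual rates of decay, the obvious lower bound \eqref{trivial} gives the true rate. Root-exponential decay is the rate proved in \cite{still} for the Gramians of parabolic problems with constant coefficients.

\begin{corollary}\label{rates}
Let $\varphi(i)=i^{-\alpha}$ with $\alpha>1$, or $\varphi(i)=\exp(-ai^\beta)$ with $a>0$ and $0<\beta\le1$. If $\sigma_i(t)\le\varphi(i)$ for all $i$ and $t$, then
$$d_r(G)\le C_\varphi\,\varphi(r)\qquad\mbox{for all }r\ge1,$$
where $C_\varphi$ depends only on $\varphi$. Conversely, $d_r(G)\le\varphi(r)$ implies $\sigma_{r+1}(t)\le\varphi(r)$ for all $t$.
\end{corollary}
\begin{proof}
In the first case, the choice $k=\lceil r/2\rceil$ gives $\Gamma_r\le(r/2)^{-\alpha}/(\alpha-1)$. In the second case, take $k=r+1-\lceil r^{1-\beta}/2\rceil$. Then $r/2\le k\le r$ and $r^\beta-k^\beta=O(1)$, so
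$$\sum_{i>k}\varphi(i)\le\int_k^\infty \exp(-ax^\beta)\,dx=O\bigl(k^{1-\beta}\varphi(k)\bigr)=O\bigl((r+1-k)\varphi(r)\bigr).$$
The converse is \eqref{trivial}.
\end{proof}

\medskip
The second consequence concerns low rank approximate solutions of \eqref{dle}, such as those sought in \cite{hj}. Their accuracy certifies that an accurate reduced model exists.

\begin{corollary}\label{lowrank}
Suppose that, for each $t$, there are matrices $\widetilde P(t)$ and $\widetilde Q(t)$ of rank at most $m$ with $\|P(t)-\widetilde P(t)\|_*\le\epsilon_P$ and $\|Q(t)-\widetilde Q(t)\|_*\le\epsilon_Q$. Then
$$d_r(G)\le1900\,\frac{\sqrt{\epsilon_P\,\epsilon_Q}}{r+1-2m}\qquad\mbox{for all }r\ge2m.$$
\end{corollary}
\begin{proof}
Fix $t$. Let $P'$ and $Q'$ be obtained from $P(t)$ and $Q(t)$ by replacing the $m$ largest eigenvalues by zero. Mirsky's theorem gives $\tr P'\le\epsilon_P$ and $\tr Q'\le\epsilon_Q$. The $\sigma_i(t)$ are the singular values of $Q^{1/2}P^{1/2}$, which differs from $(Q')^{1/2}(P')^{1/2}$ by a matrix of rank at most $2m$. Hence
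$$\sum_{i>2m}\sigma_i(t)\le\|(Q')^{1/2}(P')^{1/2}\|_*\le\sqrt{\tr Q'\,\tr P'}.$$
Now take $k=2m$ in Theorem \ref{main}.
\end{proof}

\section{Examples that attain the bound}
In this section we prove the left inequality in \eqref{law}. The examples have two groups of states. The first group stores information over the whole horizon, and every accurate model must reserve as many states for it. The second group consists of modes with widely separated time scales, whose static gains add up. Such modes are the classical extremal example for the time-invariant bound \cite{enns,glover}.

\begin{theorem}\label{lower}
Let $\sigma_1\ge\dots\ge\sigma_n\ge0$ and $r\ge0$. On a sufficiently long interval, there is a system \eqref{ltv} with $n$ states and $p=q=1$ such that $\sigma_i(t)\le\sigma_i$ for all $i$ and $t$, and
$$d_r(G)\ge\tfrac12\,\Gamma_r(\sigma).$$
\end{theorem}
\begin{proof}
We may assume that $\gamma=\Gamma_r(\sigma)>0$. Let $k$ be the number of $\sigma_i$ greater than $\gamma/2$. Fix $0<\epsilon<1/2$ with
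\begin{equation}\label{eps}
\epsilon\,\bigl(4(r+1)\gamma+2r+1\bigr)<\tfrac32\gamma .
\end{equation}

\emph{The system.} The functions $f_i(x)=\sqrt{2a_i}\exp(-a_ix)$, $k<i\le n$, have inner products $2\sqrt{a_ia_j}/(a_i+a_j)$ in $L^2(0,\infty)$. Choose the $a_i>0$ so far apart that their Gram matrix has norm at most $1/(1-\epsilon)$. Put
$$g(x)=2(1-\epsilon)\sum_{i>k}\sigma_ia_i\exp(-a_ix).$$
Since $g(x+x')=(1-\epsilon)\sum_{i>k}\sigma_if_i(x)f_i(x')$, the $j$th singular value of the operator on $L^2(0,\infty)$ with this kernel is at most $\sigma_{k+j}$. Choose $T>0$ so large that
\begin{equation}\label{gain}
\int_0^T\Bigl(1-\frac xT\Bigr)g(x)\,dx\ge2(1-2\epsilon)\sum_{i>k}\sigma_i .
\end{equation}
Let $\beta=1/(\sigma_k-\gamma/2)$, or $\beta=0$ if $k=0$, and choose an integer $L\ge1$ with $\beta k\gamma^2\le4L\epsilon$.

The horizon is $[0,LT+2]$, and $\chi$ is the indicator function of $\Omega=[1,LT+1]$. Let $\phi_1,\dots,\phi_k$ be orthonormal step functions supported in $[0,1]$, and let $\psi_1,\dots,\psi_k$ be orthonormal step functions supported in $[LT+1,LT+2]$. The system is
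$$\dot x_i=\phi_iu\quad(i\le k),\qquad\dot x_i=-a_ix_i+\chi u\quad(i>k),$$
$$y=\sum_{i\le k}\sigma_i\psi_ix_i+2(1-\epsilon)\chi\sum_{i>k}\sigma_ia_ix_i .$$
The two groups of states receive inputs on disjoint sets, and produce outputs on disjoint sets. So $H_t(G)$ is the orthogonal sum of a compression of $\sum_{i\le k}\sigma_i\psi_i\langle\,\cdot\,,\phi_i\rangle$ and a compression of the operator with kernel $g(x+x')$. This gives $\sigma_i(t)\le\sigma_i$.

\emph{The first group uses $k$ states.} Suppose that a system $G_r$ with $r$ states and kernel $\hat c(t)\hat b(s)$ satisfies $\|G-G_r\|\le\gamma/2$. With the column vectors $\phi=(\phi_i)$ and $\psi=(\psi_i)$, define
$$B_0=\int\hat b\,\phi^T\,ds\in\R^{r\times k},\qquad C_0=\int\psi\,\hat c\,dt\in\R^{k\times r}.$$
The matrix $C_0B_0=(\langle G_r\phi_j,\psi_i\rangle)$ is within $\gamma/2$ of ${\rm diag}(\sigma_1,\dots,\sigma_k)$. It is therefore invertible, and its inverse has norm at most $\beta$. In particular $m=r-k\ge0$, and $\Pi=B_0(C_0B_0)^{-1}C_0$ is a projector of rank $k$. If $k=0$, we take $\Pi=0$.

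The functions $G\phi_j$ and $G^*\psi_i$ vanish on $\Omega$. Hence $\int_\Omega|\hat cB_0|^2$ and $\int_\Omega|C_0\hat b|^2$ are both at most $k\gamma^2/4$. Divide $\Omega$ into $L$ intervals of length $T$. On one of them, say $J$, the two integrals add up to at most $k\gamma^2/(2L)$. The kernel $\hat c(t)\Pi\hat b(s)$ then has norm at most $\beta k\gamma^2/(4L)\le\epsilon$ in $L^2(J\times J)$.

Let $G_J$ and $G'$ be the operators on $L^2(J)$ whose kernels, for $s<t$, are $g(t-s)$ and $w(t,s)=\hat c(t)(I-\Pi)\hat b(s)$. As $G_J$ is the compression of $G$ to $L^2(J)$, we have
\begin{equation}\label{close}
\|G_J-G'\|\le\gamma/2+\epsilon .
\end{equation}
For $\tau\in J$, the operator $H_\tau(G')$ has rank at most $m$ and norm at most $\sigma_{k+1}+\gamma/2+\epsilon\le\gamma+\epsilon$. Thus $\|H_\tau(G')\|_*\le m(\gamma+\epsilon)$.

\emph{The other $m$ states do not suffice.} Let $\rho(\tau)$ be the distance from $\tau$ to the endpoints of $J$, and let ${\bf 1}$ be the constant function on $J$. The substitution $t=\tau+x$, $s=\tau-x$ gives
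$$\langle G'{\bf 1},{\bf 1}\rangle=2\int_J\int_0^{\rho(\tau)}w(\tau+x,\tau-x)\,dx\,d\tau .$$
Since $w$ is a finite sum of products of a function of $t$ and a function of $s$, the inner integral is the trace of $H_\tau(G')$ composed with the reflection about $\tau$. This reflection is a partial isometry, so $\langle G'{\bf 1},{\bf 1}\rangle\le2Tm(\gamma+\epsilon)$.

On the other hand, $\langle G_J{\bf 1},{\bf 1}\rangle/T$ is the left-hand side of \eqref{gain}, and $\sum_{i>k}\sigma_i\ge(m+1)\gamma$ by \eqref{Gamma}. With \eqref{close}, we obtain
$$2(1-2\epsilon)(m+1)\gamma\le2m(\gamma+\epsilon)+\gamma/2+\epsilon .$$
This means that $\frac32\gamma\le\epsilon\,(4(m+1)\gamma+2m+1)$, which contradicts \eqref{eps}.
\end{proof}

\medskip
\begin{Remark}
The condition $\alpha>1$ in Corollary \ref{rates} is necessary. For $\sigma_i=i^{-\alpha}$ with $0\le\alpha\le1$ and fixed $r$, the number $\Gamma_r(\sigma)$ tends to infinity with $n$. By Theorem \ref{lower}, such a decay gives no bound on $d_r(G)$ that is independent of $n$.
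\end{Remark}

\section{Conclusion}
We have shown that, when the Hankel singular values of an LTV system on a finite horizon stay below a sequence $\sigma$, the worst-case error of the best model with $r$ states is $\Gamma_r(\sigma)$ up to an absolute constant. Oscillations and crossings of the singular values, the length of the horizon and the numbers of inputs and outputs cause no further loss. For algebraic decay with exponent greater than one, and for root-exponential decay, the best error decreases as fast as the bound on the singular values. The constant $1900$ has not been optimized, and the proof gives no control on the size or the variation of the reduced coefficients. It remains open whether a model of this accuracy can be computed at the cost of a low rank solver for \eqref{dle}.

\begin{thebibliography}{99}

\bibitem{af} {\sc D. Abou Jaoude and M. Farhood}, {\em Balanced truncation model reduction of nonstationary systems interconnected over arbitrary graphs}, arXiv:1708.03828, 2017.

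\bibitem{arveson} {\sc W. Arveson}, {\em Interpolation problems in nest algebras}, J. Funct. Anal., 20 (1975), pp.~208--233.

\bibitem{bh} {\sc J. A. Ball and J. W. Helton}, {\em A Beurling--Lax theorem for the Lie group $U(m,n)$ which contains most classical interpolation theory}, J. Operator Theory, 9 (1983), pp.~107--142.

\bibitem{bss} {\sc J. Batson, D. A. Spielman, and N. Srivastava}, {\em Twice-Ramanujan sparsifiers}, SIAM J. Comput., 41 (2012), pp.~1704--1721.

\bibitem{chen} {\sc J. Chen}, {\em Hardy's inequalities with matrix weights}, arXiv:2612.22148, 2026.

\bibitem{dv} {\sc P. Dewilde and A.-J. van der Veen}, {\em Time-Varying Systems and Computations}, Kluwer, Boston, 1998.

\bibitem{enns} {\sc D. F. Enns}, {\em Model reduction with balanced realizations: an error bound and a frequency weighted generalization}, in Proc. 23rd IEEE Conf. Decision and Control, 1984, pp.~127--132.

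\bibitem{glover} {\sc K. Glover}, {\em All optimal Hankel-norm approximations of linear multivariable systems and their $L^\infty$-error bounds}, Internat. J. Control, 39 (1984), pp.~1115--1193.

\bibitem{hj} {\sc M. Hached and K. Jbilou}, {\em Numerical solutions to large-scale differential Lyapunov matrix equations}, arXiv:1705.09362, 2017.

\bibitem{lb} {\sc S. Lall and C. Beck}, {\em Error-bounds for balanced model-reduction of linear time-varying systems}, IEEE Trans. Automat. Control, 48 (2003), pp.~946--956.

\bibitem{liberty} {\sc E. Liberty}, {\em Simple and deterministic matrix sketching}, in Proc. 19th ACM SIGKDD Conf., 2013, pp.~581--588.

\bibitem{mpr} {\sc S. Massei, D. Palitta, and L. Robol}, {\em Solving rank structured Sylvester and Lyapunov equations}, arXiv:1711.05493, 2017.

\bibitem{mei} {\sc T. Mei}, {\em BMO is the intersection of two translates of dyadic BMO}, C. R. Math. Acad. Sci. Paris, 336 (2003), pp.~1003--1006.

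\bibitem{pek} {\sc A. A. Pekarskii}, {\em Tchebycheff rational approximation in the disk, on the circle, and on a closed interval}, Math. USSR-Sb., 61 (1988), pp.~87--102.

\bibitem{peller} {\sc V. V. Peller}, {\em Hankel Operators and Their Applications}, Springer, New York, 2003.

\bibitem{rdeg} {\sc S. Reiter, T. Damm, M. Embree, and S. Gugercin}, {\em On the balanced truncation error bound and sign parameters from arrowhead realizations}, arXiv:2011.07170, 2020.

\bibitem{sr} {\sc H. Sandberg and A. Rantzer}, {\em Balanced truncation of linear time-varying systems}, IEEE Trans. Automat. Control, 49 (2004), pp.~217--229.

\bibitem{ssv} {\sc S. Shokoohi, L. M. Silverman, and P. M. Van Dooren}, {\em Linear time-variable systems: balancing and model reduction}, IEEE Trans. Automat. Control, 28 (1983), pp.~810--822.

\bibitem{still} {\sc T. Stillfjord}, {\em Singular value decay of operator-valued differential Lyapunov and Riccati equations}, arXiv:1804.02197, 2018.

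\end{thebibliography}
\end{document}
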